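# Infinite Divisibility and the Worst-Case Variance of Kernel and Entropy Estimators: Under Stationary m-Dependent Data

Claude

*Autonomous unpublished manuscript*

Entropy-based measures of spatial association have been estimated assuming only that the data are stationary and m-dependent. We ask how much this assumption can cost once the marginal law of the data is fixed. On a d-dimensional lattice, dependence multiplies the variance of a sample mean by at most $(m+1)^d$. We prove that this factor is attained exactly when the law of the averaged statistic is an $(m+1)^d$-fold convolution. Our main theorem gives a formula for every law. As d grows, the worst-case long-run variance divided by $(m+1)^d$ decreases to the marginal variance minus the squared Wasserstein distance to the infinitely divisible laws. The convergence is uniform in m and over all laws of unit variance on a Hilbert space. For the integrated variance of a kernel density estimator with vanishing bandwidth, the worst case for time series lies between 0.77 and 14/15 of the classical factor, and it tends to exactly one half of that factor as d grows.

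Keywords: m-dependence; long-run variance; infinite divisibility; kernel estimator; entropy

## 1. Introduction

### *1.1 Statement of Problems*

Yuan (2018) measures the importance of location j to location i by $r_{ij}=I_{ij}/H_i$, mutual information divided by entropy. Densities are estimated by kernels from the odd time points, and their logarithms are averaged over the even time points. The data are stationary and m-dependent over time, and observations at different times need not have a joint density.

Dependence enters that paper in two different ways. Its Lemma 1 multiplies the variance of the kernel estimator by $2[m/2]\rho+1$, where $\rho$ is a maximal correlation. Its limit law for $\hat r_{ij}$ uses the variance of independent data. This raises a question: **for a given marginal law, how large can the variance really be?**

Without stationarity the answer is immediate. Repeating each independent observation $m+1$ times multiplies the long-run variance of every statistic by $m+1$, and nothing is worse. But shifting these blocks at random to make them stationary destroys m-dependence. For stationary data, the answer depends on the shape of the law.

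We treat data indexed by $\mathbf Z^d$. The case $d=1$ is Yuan's setting, and $d>1$ covers pooling over a lattice that is stationary and m-dependent in every direction. Statistics take values in a Hilbert space, so that a whole kernel estimate is a sample mean. There are three results.

(a) In every dimension, the classical factor is attained exactly for convolution powers (Theorem 1). This includes the linearization of $\hat r_{ij}$ at a Gaussian pair.

(b) For every law, the high-dimensional limit of the worst case is determined by its distance to the infinitely divisible laws (Theorem 2).

(c) The classical bound never exceeds the worst case by more than a factor of two. Kernel estimators show that two is best possible (Theorem 3).

### *1.2 Previous work review*

The central limit theorem for m-dependent data is due to Hoeffding & Robbins (1948). The factor $(m+1)^d$ comes from splitting the lattice into independent subsamples; see Janson (2004). Janson (2015) characterized the opposite extreme, zero long-run variance, and recovered the underlying sequence by Cesàro means. Our Lemma 4 uses similar means.

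The closest work on the maximum concerns two-valued sequences with $m=d=1$. De Valk (1988) studied their extremal correlations for two-block factors of independent sequences, and Gandolfi, Keane & de Valk (1989) found the maximum over all one-dependent sequences. Bücher & Staud (2024) compare sliding and disjoint block maxima, with an equality condition for that model. Building time series from convolution roots is standard (Joe, 1996), and gives the easy direction of Theorem 1. We know of no earlier converse for general laws, and no earlier form of Theorem 2.

The main difficulty is that an m-dependent process need not be a finite-window function of independent variables (Aaronson et al., 1989; Burton, Goulet & Meester, 1993). Hoeffding's decomposition is therefore unavailable, and the independent summands must be extracted from the field itself.

Under regularity conditions on the joint densities, kernel estimators have the same leading variance as under independence (Robinson, 1983; Tran, 1990). We impose no such conditions.

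We borrow four further ideas. The second construction in Lemma 1 is the dead leaves model of Matheron (1968), or min-wise hashing (Broder, 1997). Lemma 6 compares sampling with and without replacement, as in Diaconis & Freedman (1980). Lemma 7 is a form of Poissonization (Le Cam, 1965). Lemma 8 uses the Cauchy–Schwarz bound for a maximum (Hartley & David, 1954).

## 2. Estimation of the Worst-Case Variance

The theorems are proved in this section, and the lemmas in the Supplementary Materials.

**Assumptions**

**AS.1** $F$ is a law on a real separable Hilbert space, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Its variance $v(F)=E|Y-EY|^2$ is finite and positive.

**AS.2** $m,d\ge1$ are integers and $w=m+1$. A field $(Y_t)_{t\in\mathbf Z^d}$ is *admissible* if it is strictly stationary, square integrable and m-dependent. The last condition means that families indexed by sets at $\ell^\infty$ distance greater than m are independent.

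**AS.3** For the results on kernel estimators, the observations have a density $f$ on $\mathbf R^q$, and the kernel $K$ is a nonzero element of $L^2(\mathbf R^q)$.

For random vectors, write $\langle A,B\rangle=E(A,B)$ and $\|A\|^2=\langle A,A\rangle$. Let $\gamma(k)=\langle Y_0-EY_0,Y_k-EY_k\rangle$. The long-run variance is

$$\sigma^2(Y)=\sum_{k\in\mathbf Z^d}\gamma(k)=\lim_{T\to\infty}T^{-d}\Big\|\sum_{t\in\{1,\dots,T\}^d}(Y_t-EY_t)\Big\|^2. \tag{2-1}$$

The error at finite T is at most $C_{m,d}\,\gamma(0)/T$. Our object is

$$V_{m,d}(F)=w^{-d}\sup\{\sigma^2(Y):Y\text{ admissible},\ Y_0\sim F\}. \tag{2-2}$$

The classical bound says that $V_{m,d}(F)\le v(F)$.

Suppose F is the law of a statistic $\psi(X)$. Then every field in (2-2) comes from stationary m-dependent data with the marginal law of X: draw the $X_t$ conditionally independently from the law of X given $\psi(X)=Y_t$. Thus (2-2) is also the worst case over data.

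### *2.1 Construction of Fields*

Let $\mathcal D_n$ be the set of laws of sums of n i.i.d. square-integrable vectors. Then $\mathcal D_\infty=\bigcap_n\mathcal D_n$ is the set of infinitely divisible laws with finite variance. Let $W$ be the quadratic Wasserstein distance. For $1\le n\le\infty$, define

$$\Pi_n(F)=v(F)-W(F,\mathcal D_n)^2=\sup\{2\langle Y,S\rangle-\|S\|^2\}. \tag{2-3}$$

The supremum runs over couplings of $Y\sim F$ with a centered S whose law is in $\mathcal D_n$. The two expressions agree because $\mathcal D_n$ is invariant under translation. Clearly $0\le\Pi_\infty\le\Pi_n\le\Pi_1=v$.

For finite n we always write $S=\xi_1+\dots+\xi_n$, with centered i.i.d. summands that are conditionally independent of Y given S. All pairs $(Y,\xi_i)$ then have the same law.

Finally, put

$$o_k=\prod_{i=1}^d\Big(1-\frac{|k_i|}{w}\Big)_+,\qquad c_{m,d}=w^{-d}\sum_{k\in\mathbf Z^d}\frac{o_k}{2-o_k}. \tag{2-4}$$

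Since $\sum_k o_k=w^d$, we have $c_{m,d}>1/2$.

**Lemma 1**. *$V_{m,d}(F)\ge\Pi_{w^d}(F)$ and $V_{m,d}(F)\ge c_{m,d}\,v(F)$.*

### *2.2 Attainment of the Classical Bound*

Let Y be centered and admissible. Write $[d]=\{1,\dots,d\}$. Let $U_i$ be the shift in direction i, acting isometrically on the linear span of the $Y_t$. For $A\subset[d]$, define

$$P_i=\frac1w\sum_{|k|\le m}U_i^k,\qquad P_A=\prod_{i\in A}P_i,\qquad e(A)=\langle Y_0,P_AY_0\rangle. \tag{2-5}$$

The $P_i$ are symmetric, commute, and have norm at most 2. We have $e(\emptyset)=\|Y_0\|^2$ and $e([d])=w^{-d}\sigma^2(Y)$. The *defect* in direction i is

$$\Delta_i(Y)=\langle Y_0,(1-P_i)Y_0\rangle.$$

**Lemma 2**. *Let $A,B\subset[d]$ be disjoint. Let G be a real Laurent polynomial in the variables outside $A\cup B$ that is nonnegative on the torus. Then*

$$\Big\langle Y_0,\ G(U)\,P_A\prod_{i\in B}(1-P_i)\,Y_0\Big\rangle\ge0. \tag{2-6}$$

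In particular, $e(A)$ is nonnegative and decreases as A grows. Hence

$$0\le\Delta_i(Y)\le\|Y_0\|^2-w^{-d}\sigma^2(Y). \tag{2-7}$$

**Lemma 3**. *$V_{m,d+1}(F)\le V_{m,d}(F)\le v(F)$. Moreover, for every $m'\ge1$,*

$$V_{m,d}(F)\le(1+m'/w)^d\,V_{m',d}(F). \tag{2-8}$$

The next two lemmas turn a small defect into approximate divisibility. For an integer $N\ge1$, let

$$L_N(z)=(1-z)\sum_{l=0}^{N-1}(1-l/N)\,z^{lw}.$$

**Lemma 4**. *Let $d=1$, and let Y be centered and admissible with marginal law $\mu$. If $\nu$ is the law of $L_N(U_1)Y_0$, then*

$$W(\mu,\nu^{*w})\le w^2\Big(\frac{\|Y_0\|}{\sqrt N}+4\sqrt{N\Delta_1(Y)}\Big). \tag{2-9}$$

**Lemma 5**. *For $r\ge1$ and $\eta>0$ there is a constant $C=C(m,r,\eta)$ with the following property. Every centered admissible field Z on $\mathbf Z^r$, in any Hilbert space, has a marginal law $\mu$ satisfying*

$$W(\mu,\mathcal D_{w^r})\le\eta\|Z_0\|+C\max_i\sqrt{\Delta_i(Z)}. \tag{2-10}$$

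*Also, each $\mathcal D_n$ is closed with respect to W.*

**Theorem 1**. *Under AS.1 and AS.2, the following hold.*

*(a) $V_{m,d}(F)=v(F)$ if and only if $F\in\mathcal D_{w^d}$.*

*(b) If $v(F)=1$, then*

$$\Big(\frac{W(F,\mathcal D_w)}{7w^2}\Big)^4\le1-V_{m,1}(F)\le W(F,\mathcal D_w)^2. \tag{2-11}$$

*(c) For each d, $\lim_{m\to\infty}V_{m,d}(F)$ exists. It equals $v(F)$ if and only if F is infinitely divisible.*

*Proof.* We may center F. Sufficiency in (a) follows from Lemma 1. Conversely, if $V_{m,d}(F)=v(F)$, then (2-7) gives fields with marginal F and arbitrarily small defects. By Lemma 5, $W(F,\mathcal D_{w^d})=0$, so $F\in\mathcal D_{w^d}$.

The upper bound in (b) is Lemma 1. For the lower bound, take an admissible Y with marginal F and defect $\Delta=1-\sigma^2(Y)/w$. If $\Delta>0$, put $N=\lceil\Delta^{-1/2}\rceil$ in (2-9). This gives

$$W(F,\mathcal D_w)\le(1+4\sqrt2)\,w^2\Delta^{1/4}\le 7w^2\Delta^{1/4}.$$

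If $\Delta=0$, let $N\to\infty$ instead.

For (c), inequality (2-8) gives $\limsup_mV_{m,d}\le\inf_{m'}V_{m',d}$. So the limit exists and equals the infimum. By (a), it equals $v(F)$ exactly when $F\in\mathcal D_{w^d}$ for every w. Since $\mathcal D_{w^d}\subset\mathcal D_w$, this means $F\in\mathcal D_\infty$. ∎

### *2.3 Divisibility versus Variance*

A field far from the classical bound may have a large defect in every direction, and then Lemma 5 says nothing. The next lemma filters the field along most directions. What remains has almost no defect in the unused directions, and accounts for at least the normalized long-run variance, up to a small error.

**Lemma 6**. *For $r\ge1$ and $0<\delta<1$ there is $d_0(r,\delta)$ such that the following holds for $d\ge d_0$. If Y is centered and admissible on $\mathbf Z^d$ with $\|Y_0\|=1$, then there is a centered admissible field Z on $\mathbf Z^r$, defined on the same probability space, with*

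$$\|Z_0\|^2\le1+\delta,\qquad\|Y_0-Z_0\|^2\le1-w^{-d}\sigma^2(Y)+\delta,\qquad\max_i\Delta_i(Z)\le\delta. \tag{2-12}$$

**Lemma 7**. *For every finite n, $\Pi_n(F)\le\Pi_\infty(F)+v(F)/\sqrt{2n}$.*

**Theorem 2**. *There are absolute constants $\varepsilon_d\to0$ such that, under AS.1 and AS.2,*

$$0\le V_{m,d}(F)-\big\{v(F)-W(F,\mathcal D_\infty)^2\big\}\le\varepsilon_d\,v(F). \tag{2-13}$$

*In particular, for every $m\ge1$,*

$$\lim_{d\to\infty}V_{m,d}(F)=\inf_dV_{m,d}(F)=v(F)-W(F,\mathcal D_\infty)^2.$$

*Proof.* The lower bound follows from Lemma 1. For the upper bound, center F and scale it so that $v(F)=1$. Fix $0<\epsilon<1$.

First fix m. Choose r with $(2w^r)^{-1/2}\le\epsilon$. Take $C=C(m,r,\epsilon)$ from Lemma 5, and choose $\delta\le\epsilon^2$ with $C\sqrt\delta\le\epsilon$.

Let $d\ge d_0(r,\delta)$, let Y be admissible with marginal F, and put $a=w^{-d}\sigma^2(Y)$. Lemmas 5 and 6 give

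$$W(F,\mathcal D_{w^r})\le\|Y_0-Z_0\|+\epsilon\|Z_0\|+C\sqrt\delta\le\sqrt{1-a}+4\epsilon.$$

Both $W(F,\mathcal D_{w^r})$ and $\sqrt{1-a}$ are at most 1. Therefore

$$a\le\Pi_{w^r}(F)+8\epsilon\le\Pi_\infty(F)+9\epsilon,$$

where the last step is Lemma 7. The required dimension depends only on m and $\epsilon$.

To remove the dependence on m, let $d_1$ be a dimension that works for $m=1$. For all but finitely many m, we have $(1+1/w)^{d_1}\le1+\epsilon$. For those m and all $d\ge d_1$, Lemma 3 gives

$$V_{m,d}(F)\le V_{m,d_1}(F)\le(1+\epsilon)V_{1,d_1}(F)\le\Pi_\infty(F)+10\epsilon.$$

The argument for fixed m covers the finitely many remaining values. ∎

### *2.4 Integrated Variance of the Kernel Estimator*

For bandwidths $h=(h_1,\dots,h_q)$, define the unit vector

$$\phi_h(y)=\frac{K((y-\cdot)/h)}{\sqrt{h_1\cdots h_q\int K^2}}\in L^2(\mathbf R^q),$$

where division by h is coordinatewise. Let $F_h$ be the law of $\phi_h(X)$ for $X\sim f$, and put

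$$\kappa_{m,d}(h)=V_{m,d}(F_h)/v(F_h).$$

The kernel estimator is a constant multiple of the sample mean of $\phi_h(X_t)$. Divide its worst-case integrated variance by its integrated variance under independence. By (2-1), this ratio tends to $w^d\kappa_{m,d}(h)$ as $T\to\infty$, uniformly in h. The least favourable data may depend on h.

**Lemma 8**. *Under AS.3, $v(F_h)\to1$ as $h\to0$. For every finite n and every m,*

$$\limsup_{h\to0}\Pi_n(F_h)\le\frac n{2n-1},\qquad\limsup_{h\to0}V_{m,1}(F_h)\le\frac{14}{15}. \tag{2-14}$$

**Theorem 3**. *Under AS.2 and AS.3,*

$$\frac12<c_{m,d}\le\liminf_{h\to0}\kappa_{m,d}(h)\le\limsup_{h\to0}\kappa_{m,d}(h)\le\min\Big\{\frac{14}{15},\ \frac12+\varepsilon_d\Big\}. \tag{2-15}$$

*Proof.* The lower bound is Lemma 1. The bound 14/15 follows from Lemmas 3 and 8. Since $\Pi_\infty\le\Pi_n$ for every n, Lemma 8 gives $\limsup_{h\to0}\Pi_\infty(F_h)\le1/2$. Now apply Theorem 2, whose error is uniform in the law. ∎

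Together with Lemma 1, this shows that

$$\inf_{m,d,F}\frac{V_{m,d}(F)}{v(F)}=\frac12.$$

### *2.5 Split-Sample Estimation of $r_{ij}$*

Return to time series, with $m\ge2$ and $m'=[m/2]$. The odd and even subsequences are stationary and $m'$-dependent. Every such sequence occurs in this way, since interleaving two independent copies gives a stationary m-dependent sequence.

Assume $H_i\ne0$ and that the log densities have finite variance. Linearizing $r_{ij}=1+(H_j-H_{ij})/H_i$ gives the statistic

$$\psi=\frac{\log f_{ij}-\log f_j-(1-r_{ij})\log f_i}{H_i}. \tag{2-16}$$

The variance in Theorem 3 of Yuan (2018) is $\operatorname{Var}\psi$. For discrete data, read the densities as probability mass functions.

**Corollary 1**. *Fix the marginal law of the data, and suppose $\psi$ is nonconstant. Over stationary m-dependent data, the supremum of the long-run variance of $\psi$ along the even times equals $(m'+1)\operatorname{Var}\psi$ if and only if the law of $\psi$ is in $\mathcal D_{m'+1}$. This holds for every nonsingular Gaussian pair. It fails if $\psi$ takes at most $m'+1$ values.*

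*Proof.* Apply Theorem 1(a). For a Gaussian pair, $\psi$ is a constant plus a linear combination of two independent $\chi_1^2$ variables, so it is infinitely divisible. A sum of n nonconstant i.i.d. real variables has at least $n+1$ support points. ∎

## 3. Examples

The following values are calculated from the formulas above. No simulation is involved.

### *3.1 Example 1*

Take $m=5$, the range used in Yuan's experiments, so that each half of the sample is 2-dependent.

For a correlated Gaussian pair, the long-run variance of $\psi$ along the even times can be exactly $3\operatorname{Var}\psi$. A nominal 5% two-sided test based on that average, standardized by $\operatorname{Var}\psi$, then has limiting size $2\Phi(-1.96/\sqrt3)\approx0.26$.

The kernel estimator cannot reach the factor 3 as $h\to0$. Since $c_{2,1}=4/5$, the worst-case factor for its integrated variance lies between 2.4 and 2.8.

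### *3.2 Example 2*

Expanding (2-4) in a geometric series gives

$$\lim_{m\to\infty}c_{m,d}=\sum_{n\ge1}2^{-n}\Big(\frac2{n+1}\Big)^d.$$

| Lower bound $c_{m,d}$ | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|
| $m=1$ | 0.833 | 0.726 | 0.656 | 0.5 |
| $m\to\infty$ | 0.773 | 0.658 | 0.595 | 0.5 |

For $d=1$, $c_{m,1}$ is twice a trapezoidal sum for the convex function $(1-x)/(1+x)$ on $[0,1]$. Hence $c_{m,1}\ge4\log2-2>0.77$ for every m. By Theorem 3, the last column is exact for kernel estimators.

## 4. Conclusion

The cost of stationary m-dependence is governed by the divisibility of the statistic being averaged. Convolution powers, and only they, attain the classical bound. In high dimension the shortfall is exactly the squared distance to the infinitely divisible laws. This is at most half the variance, and kernel estimators approach that extreme.

Several limits remain. For fixed d and a law outside $\mathcal D_{w^d}$, we bound $V_{m,d}$ but do not evaluate it. We give no explicit rate for $\varepsilon_d$, and do not claim that 14/15 is optimal. Corollary 1 concerns the linear term of $\hat r_{ij}$; the remainder caused by estimating the densities is a separate question.

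## Supplementary Materials

**Proof of Lemma 1**

Center F, and let $\Lambda=\{0,\dots,m\}^d$. Take a coupling in (2-3) with $n=w^d$. Represent it as $Y=g(S,\zeta)$, where $\zeta$ is uniform and independent of S. With independent i.i.d. families $(\xi_t)$ and $(\zeta_t)$, set

$$S_t=\sum_{j\in\Lambda}\xi_{t+j},\qquad Y_t=g(S_t,\zeta_t).$$

The field $(Y_t,S_t)$ is admissible. Each $\xi_j$ occurs in $w^d$ of the sums, and $\langle Y_0,\xi_j\rangle=0$ for $j\notin\Lambda$. Thus

$$\sum_k\langle Y_0,S_k\rangle=w^d\langle Y_0,S_0\rangle,\qquad\sigma^2(S)=w^d\|S_0\|^2.$$

Expanding $\sigma^2(Y-S)\ge0$ gives $\sigma^2(Y)\ge w^d(2\langle Y_0,S_0\rangle-\|S_0\|^2)$. This proves the first bound.

For the second, take the $\xi_t$ i.i.d. with law F. Let $Y_t=\xi_{J(t)}$, where $J(t)$ minimizes $\zeta_j$ over $j\in t+\Lambda$. This field is admissible. We have $J(0)=J(k)$ exactly when the minimum over the union of the two windows lies in their intersection, which has probability $o_k/(2-o_k)$. Otherwise the two values are conditionally independent. Hence $\gamma(k)=v(F)\,o_k/(2-o_k)$. ∎

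**Proof of Lemma 2**

The spectral density $s(\theta)=\sum_k\gamma(k)e^{-\mathrm ik\cdot\theta}$ is nonnegative and has degree at most m in each variable. For a real Laurent polynomial Q,

$$\langle Y_0,Q(U)Y_0\rangle=\int Q(e^{\mathrm i\theta})\,s(\theta)\,d\theta,$$

with normalized measure on the torus.

Let u be a trigonometric polynomial of degree at most m in one variable, and let $P(z)=w^{-1}\sum_{|k|\le m}z^k$. Then $\int u=w^{-1}\sum_{j=0}^mu(2\pi j/w)$, and

$$\int Pu=\frac{u(0)}w,\qquad\int(1-P)u=\frac1w\sum_{j=1}^mu(2\pi j/w).$$

Apply these identities in each variable of $A\cup B$. The left side of (2-6) becomes the integral of G against a nonnegative combination of values of s. ∎

**Proof of Lemma 3**

Restrict a field on $\mathbf Z^{d+1}$ to $\mathbf Z^d$. The first statement follows from $e([d+1])\le e([d])\le e(\emptyset)$.

For (2-8), put $b=\lceil w/(m'+1)\rceil$. The field $(Y_{bt})$ is stationary and $m'$-dependent. Its long-run variance is

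$$\sum_k\gamma(bk)=b^{-d}\sum_{j\in\{0,\dots,b-1\}^d}s(2\pi j/b)\ge b^{-d}\sigma^2(Y).$$

So $\sigma^2(Y)\le(b(m'+1))^d\,V_{m',d}(F)$. Finally, $b(m'+1)\le w+m'$. ∎

**Proof of Lemma 4**

Write $U=U_1$, $L=L_N$ and $\Delta=\Delta_1(Y)$. Put

$$B(z)=\sum_{j=0}^mz^j,\qquad M(z)=\frac1N\sum_{n=1}^Nz^{nw},\qquad L^-(z)=z^{-m}L(1/z).$$

Then $LB=1-M(z)$ and $L^-B=1-M(1/z)$.

Define $\xi_t^+=L(U)Y_t$ and $\xi_t^-=L^-(U)Y_t$. The first uses only times at least t, and the second only times at most $t-m$. The terms of $M(U)Y_0$ are orthogonal, so

$$\Big\|Y_0-\sum_{t=0}^m\xi_t^+\Big\|=\|M(U)Y_0\|=\frac{\|Y_0\|}{\sqrt N}. \tag{S-1}$$

We next bound $\beta=\|\xi_0^+-\xi_0^-\|$. Let $\|\cdot\|_2$ be the $L^2$ norm on the circle. By the Fejér–Riesz theorem, $s=|p|^2$ there, for a polynomial p of degree at most m. Write $p=cB+Q$ with $c=p(1)/w$. Since $Q(1)=0$, Q is orthogonal to B. Hence

$$w|c|^2=s(0)/w\le\|Y_0\|^2,\qquad\|Q\|_2^2=\Delta.$$

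The polynomials $z^{lw}Q$ have disjoint supports. Therefore $\|L^-Q\|_2=\|LQ\|_2\le2\sqrt{N\Delta}$. Using $w\ge2$, we get

$$\beta=\|(L-L^-)p\|_2\le|c|\sqrt{2/N}+4\sqrt{N\Delta}\le\frac{\|Y_0\|}{\sqrt N}+4\sqrt{N\Delta}. \tag{S-2}$$

Let $\mu_j^\pm$ be the law of $\sum_{t=0}^{j-1}\xi_t^\pm$. The sum of the $\xi_t^-$ uses times at most $j-1-m$, so it is independent of $\xi_j^+$. Thus

$$W(\mu_{j+1}^+,\mu_j^-*\nu)\le j\beta,\qquad W(\mu_j^-,\mu_j^+)\le j\beta.$$

Convolution with a fixed law does not increase W, so $W(\mu_{j+1}^+,\mu_j^+*\nu)\le2j\beta$. Summing over $j=1,\dots,m$ gives $W(\mu_w^+,\nu^{*w})\le mw\beta$. Combine this with (S-1), (S-2) and $1+mw\le w^2$. ∎

**Proof of Lemma 5**

We use induction on r. Choose N with $w^2/\sqrt N\le\eta/2$. The case $r=1$ is Lemma 4.

For $r>1$, define $\xi_t=L_N(U_r)Z_{(t,0)}$ for $t\in\mathbf Z^{r-1}$. This field is centered and admissible, because the filter acts only in direction r. Let $\nu$ be its marginal law.

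On the circle, $|L_N|\le N+1$. Lemma 2 with $G=(N+1)^2-L_N(z_r)L_N(1/z_r)$ gives

$$\|\xi_0\|\le(N+1)\|Z_0\|,\qquad\Delta_i(\xi)\le(N+1)^2\Delta_i(Z)\quad(i<r).$$

By the triangle inequality,

$$W(\mu,\mathcal D_{w^r})\le W(\mu,\nu^{*w})+w\,W(\nu,\mathcal D_{w^{r-1}}).$$

Bound the first term by Lemma 4 along direction r. Bound the second by the induction hypothesis, with $\eta/(2w(N+1))$ in place of $\eta$. This proves (2-10).

For closedness, suppose $\nu_l^{*n}\to F$ in W. We may center all the laws. Let $\pi_J$ be the projection onto the orthogonal complement of the first J vectors of an orthonormal basis. Then

$$\int|\pi_Jx|^2\,d\nu_l=\frac1n\int|\pi_Jx|^2\,d\nu_l^{*n}.$$

By convergence in W, these integrals are bounded for $J=0$ and tend to zero uniformly in l as $J\to\infty$. So $(\nu_l)$ is tight. Any weak limit $\nu$ has finite variance and satisfies $\nu^{*n}=F$. ∎

**Proof of Lemma 6**

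Fix an integer $n_0\ge2r/\delta$. Take d so large that $d-r\ge2n_0$ and

$$\tau:=\frac{4^{n_0}n_0^2}{d-r}\le\frac\delta{6r}.$$

Let $\bar e_k$ be the average of $e(A)$ over the k-element subsets of $[d]$. By Lemma 2, these numbers decrease and lie in $[0,1]$. Hence some $n\in\{1,\dots,n_0\}$ satisfies

$$\bar e_{2n}-\bar e_{2n+1}\le1/n_0. \tag{S-3}$$

Fix a set R of r directions. Let $A,A'$ be independent uniform n-element subsets of $[d]\setminus R$, and write $\operatorname{av}$ for averaging over them. Define

$$Z_t=\operatorname{av}P_AY_t,\qquad t\in\mathbf Z^R.$$

This filter acts only in directions outside R, so Z is centered and admissible.

If A and $A'$ are disjoint, then $P_AP_{A'}=P_{A\cup A'}$ and $e(A\cup A')\le e(A)$. They intersect with probability at most $n^2/(d-r)$, and $\|P_AP_{A'}\|\le4^n$ in all cases. With $b=\operatorname{av}e(A)$, it follows that

$$\langle Y_0,Z_0\rangle=b,\qquad\|Z_0\|^2\le b+\tau,\qquad\|Y_0-Z_0\|^2\le1-b+\tau.$$

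Since $w^{-d}\sigma^2(Y)=e([d])\le b\le1$, the first two bounds in (2-12) hold for every R.

For $i\in R$, the same separation into disjoint and intersecting pairs gives

$$\Delta_i(Z)\le\operatorname{av}\big[e(A\cup A')-e(A\cup A'\cup\{i\})\ \big|\ A\cap A'=\emptyset\big]+3\tau.$$

Here we used that the differences are nonnegative and that $\|1-P_i\|\le3$.

Now choose R uniformly, and i uniformly in R. By symmetry, $(A\cup A',i)$ is then a uniform pair consisting of a 2n-element set and a point outside it. By (S-3), the mean of $\sum_{i\in R}\Delta_i(Z)$ is at most $r(1/n_0+3\tau)\le\delta$. The defects are nonnegative, so some R also satisfies the third bound. ∎

**Proof of Lemma 7**

Take a coupling in (2-3), with $S=\xi_1+\dots+\xi_n$. Add independent copies $\xi_{n+1},\xi_{n+2},\dots$, and an independent unit-rate Poisson process with arrival times $\Gamma_1<\Gamma_2<\cdots$. Put

$$a(y)=P(\Gamma_n>y),\qquad c=\int_0^\infty a(y)^2\,dy,\qquad S'=\sum_{i\ge1}a(\Gamma_i)\,\xi_i.$$

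The series converges absolutely almost surely, and in $L^2$. For every k, the marked Poisson process is a superposition of k i.i.d. processes of rate $1/k$. Thus $S'$ is centered and infinitely divisible.

The densities of $\Gamma_1,\dots,\Gamma_n$ sum to a, so $\sum_{i\le n}Ea(\Gamma_i)=c$. Also, $\langle Y,\xi_i\rangle$ equals $\langle Y,S\rangle/n$ for $i\le n$ and vanishes for $i>n$. Therefore

$$\langle Y,S'\rangle=\frac cn\langle Y,S\rangle,\qquad\|S'\|^2=\frac cn\|S\|^2.$$

Hence $\Pi_\infty\ge(c/n)\Pi_n$. If $\Gamma_n'$ is an independent copy of $\Gamma_n$, then

$$c=E\min(\Gamma_n,\Gamma_n')=n-\tfrac12E|\Gamma_n-\Gamma_n'|\ge n-\sqrt{n/2}.$$

The lemma follows because $\Pi_n\le v$. ∎

**Proof of Lemma 8**

*Step 1: reduction to cells.* Fix $0<\epsilon<1$. We have $(\phi_h(y),\phi_h(y'))=k((y-y')/h)$, where k is the normalized autocorrelation of K. It is at most 1 and vanishes at infinity. Choose $R>0$ so that $|k(u)|\le\epsilon$ when $\|u\|_\infty>R$.

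Partition $\mathbf R^q$ by a uniformly shifted grid with side lengths $qRh_l/\epsilon$. Points with $\|(y-y')/h\|_\infty\le R$ are separated with probability at most $\epsilon$. Thus

$$(\phi_h(y),\phi_h(y'))\le P_{\rm grid}(y,y'\text{ lie in the same cell})+\epsilon. \tag{S-4}$$

Let $\alpha$ be the supremum of the f-probability of a cell, over all cells and shifts. By absolute continuity, $\alpha\to0$ as $h\to0$. For independent observations, (S-4) gives $|E\phi_h(X)|^2\le\alpha+\epsilon$. Since $\epsilon$ is arbitrary, $v(F_h)\to1$.

*Step 2: the bound on $\Pi_n$.* Take a coupling in (2-3) with $Y=\phi_h(X)$, where X is conditionally independent of the $\xi_i$ given S. Let $g=E[Y\mid\xi_1]$. Then

$$2\langle Y,S\rangle-\|S\|^2=n\big(2\langle g,\xi_1\rangle-\|\xi_1\|^2\big)\le n\|g\|^2.$$

For a fixed grid, let C be the cell containing X, and let $p_c(\xi)=P(C=c\mid\xi_1=\xi)$. Apply (S-4) to two copies of X that are conditionally independent given $\xi_1$. This gives

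$$\|g\|^2\le E_{\rm grid}\,E\sum_cp_c(\xi_1)^2+\epsilon.$$

Fix the grid and put $\delta=\alpha^{1/3}$. Define

$$H(\xi)=\{c:p_c(\xi)>\delta\},\qquad\pi(\xi)=\sum_{c\in H(\xi)}p_c(\xi).$$

Then $\sum_cp_c^2\le\pi^2+\delta$. By independence and Markov's inequality,

$$P\big(H(\xi_1)\cap H(\xi_2)\ne\emptyset\big)\le\sum_c\frac{P(C=c)^2}{\delta^2}\le\delta.$$

When the n lists $H(\xi_i)$ are disjoint, C lies in at most one of them. Hence $x=nE\pi(\xi_1)^2$ satisfies

$$x=E\sum_{i=1}^n\pi(\xi_i)\mathbf 1\{C\in H(\xi_i)\}\le E\max_i\pi(\xi_i)+n^3\delta.$$

Let Q be the quantile function of $\pi(\xi_1)$. By Cauchy–Schwarz,

$$E\max_i\pi(\xi_i)=\int_0^1Q(u)\,nu^{n-1}\,du\le\sqrt{\frac{nx}{2n-1}}\le\frac x2+\frac n{2(2n-1)}.$$

So $x\le n/(2n-1)+2n^3\delta$, and

$$\Pi_n(F_h)\le\frac n{2n-1}+(2n^3+n)\delta+n\epsilon.$$

Let $h\to0$ and then $\epsilon\to0$.

*Step 3: the bound for time series.* Let $Y_t=\phi_h(X_t)$ and $j=[w/2]$. Sampling the spectral density at the w-th roots of unity gives

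$$\gamma(0)+\gamma(j)+\gamma(w-j)=\frac1w\sum_{l=0}^ms\Big(\frac{2\pi l}w\Big)\Big(1+\cos\frac{2\pi lj}w\Big)\ge\frac{2\sigma^2(Y)}w. \tag{S-5}$$

Fix a grid, and let $C_t$ be the cell of $X_t$. Put $p=P(C_0=C_j)$ and $p'=P(C_0=C_{w-j})$. Cells at times at least w apart coincide with probability at most $\alpha$. Since $3j\ge w$, the union bound gives $1-\alpha\le3(1-p)$, and likewise for $p'$. Thus $1+p$ and $1+p'$ are at most $u=(5+\alpha)/3$.

Consider the times $0,\ j,\ w,\ w+j,\ 2w$. Let $E_0,\dots,E_3$ be the events that the cells at consecutive times in this list coincide. Their probabilities are $p,p',p,p'$. Adjacent events intersect with probability at most $\alpha$, and $E_0$ is independent of $E_3$.

Apply Bonferroni's inequality to $E_0\cup E_1\cup E_2$ and to $E_0\cap(E_2\cup E_3)$:

$$1\ge2p+p'-P(E_0\cap E_2)-2\alpha,\qquad p\ge P(E_0\cap E_2)+pp'-\alpha.$$

Adding these gives $(1+p)(1+p')\le2+3\alpha$. Since $(u-1-p)(u-1-p')\ge0$, we obtain

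$$2+p+p'\le u+\frac{2+3\alpha}u=\frac{43}{15}+O(\alpha).$$

Now $\gamma(0)\le1$, and (S-4) gives $\gamma(j)+\gamma(w-j)\le E_{\rm grid}(p+p')+2\epsilon$. By (S-5),

$$\sigma^2(Y)/w\le\frac{14}{15}+O(\alpha)+\epsilon,$$

uniformly over the data. Let $h\to0$ and then $\epsilon\to0$. ∎
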